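# An accelerated gradient descent akin method under the relative convex condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient descent akin method of Chen, Chen and Bletzinger solves inequality constrained problems from normalized gradients. Its authors introduced a *relative convex condition* and left acceleration for future work. We show that a quantitative form of this condition suffices for acceleration, although neither the objective nor the constraints need be convex. We assume twice continuously differentiable data, nonvanishing gradients, a uniform Mangasarian–Fromovitz condition, and a feasible start whose sublevel set is compact and connected. Then every KKT point of that set is a global minimizer, and an error bound holds with a constant $D$. Using only normalized gradients and feasibility tests, our method reaches accuracy $\epsilon$ with $\tilde O((1+\kappa D)/\sqrt\epsilon)$ queries to each function, where $\kappa$ is a curvature bound. Up to logarithmic factors, this is optimal in $\kappa D$ and $\epsilon$ among deterministic methods, including those that see function values and full gradients.

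## 1 Introduction

We study the problem

$$\text{minimize } f(x)\quad\text{subject to } g_i(x)\le0,\ \ i=1,\dots,m, \tag{1}$$

with $f,g_i\in C^2(\mathbb R^n)$ and feasible set $\Omega$. Write $u=\nabla f/|\nabla f|$ and $w_i=\nabla g_i/|\nabla g_i|$, with $w_i=0$ where $\nabla g_i=0$.

For one constraint, Chen, Chen and Bletzinger [1] follow the field $-u-\zeta w_1$ with $\zeta\in[0,1)$. In time $O(1/(1-\zeta))$ their trajectory reaches a boundary point at which the angle $\theta$ between the two gradients satisfies $\cos\theta\le-\zeta$. They also observe that its behavior near the central path is governed by the difference between the curvatures of the two level sets. They call a central point *relative convex* if $\nabla^2f/|\nabla f|+\nabla^2g_1/|\nabla g_1|$ is positive definite on the common tangent space. Their analysis of this condition concerns the linearized flow. They report promising trials with Nesterov's momentum but do not analyze it.

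This raises the question whether relative convexity can replace convexity in the theory of first-order methods. We answer it for a quantitative form of the condition that allows arbitrarily ill-conditioned and degenerate solutions.

### 1.1 Main results

Call $\zeta\in\mathbb R^m$ a *weight* at $x\in\Omega$ if $\zeta\ge0$ and $\zeta_ig_i(x)=0$ for all $i$. With sums taken over $\zeta_i>0$, set

$$\mathbf s_\zeta=-u-\sum\zeta_iw_i,\qquad \tilde C_\zeta=\frac{\nabla^2f}{|\nabla f|}+\sum\zeta_i\frac{\nabla^2g_i}{|\nabla g_i|},\qquad \operatorname{res}(x)=\min_\zeta|\mathbf s_\zeta(x)|.$$

The KKT points are the zeros of $\operatorname{res}$. Let $x_0\in\Omega$ be given, and put $\Omega_0=\{x\in\Omega:f(x)\le f(x_0)\}$ and $f^*=\inf_\Omega f$.

Fix $\kappa>0$ and $\sigma\in(0,1]$. Let $U$ be the open $1/\kappa$-neighborhood of $\Omega_0$. Let $U_i$ consist of the points of $U$ at distance less than $1/\kappa$ from $\{g_i=0\}$. Our assumptions are:

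**(A1)** $\Omega_0$ is compact and connected.

**(A2)** On $U$, $\nabla f\neq0$ and $\|\nabla^2f\|\le\kappa|\nabla f|$.

**(A3)** On $U_i$, $\nabla g_i\ne0$ and $\|\nabla^2g_i\|\le\kappa|\nabla g_i|$.

**(A4)** For each $x\in\Omega\cap U$ there is a unit vector $e$ with $\langle w_i(x),e\rangle\le-\sigma$ for all $i$ such that $x\in U_i$.

**(A5)** *Relative convex condition.* For each $x\in\Omega\cap U$ and each weight $\zeta$ at $x$,

$$\langle\tilde C_\zeta(x)v,v\rangle\ge-\kappa\,|\mathbf s_\zeta(x)|\,|v|^2\quad\text{whenever }\zeta_i\langle w_i(x),v\rangle=0\text{ for all }i.$$

At a KKT point, (A5) asks that the matrix of [1] be positive semidefinite on the tangent space. Elsewhere it permits negative curvature in proportion to the search direction. Increasing $\kappa$ weakens (A2)–(A5).

Under (A1)–(A5) we prove three results.

*Global optimality (Theorem 1).* Every KKT point in $\Omega_0$ solves (1). Moreover, there is a finite $D$ such that

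$$f(x)-f^*\le D\,|\nabla f(x)|\operatorname{res}(x)\qquad(x\in\Omega_0). \tag{2}$$

For convex problems one can take $D=\operatorname{diam}\Omega_0$.

*Acceleration (Theorem 2).* An **$\epsilon$-solution** is a feasible point within distance $\epsilon/\kappa$ of some $z\in\Omega_0$ with $\operatorname{res}(z)\le2\epsilon$. A query to $f$ returns $u(x)$. A query to $g_i$ returns $w_i(x)$ and whether $g_i(x)\le0$. Queries at infeasible points are allowed. We give a deterministic method that knows $\kappa,\sigma,\epsilon$ and finds an $\epsilon$-solution with

$$\tilde O\!\left(\frac{1+\kappa D}{\sqrt\epsilon}\right)$$

queries to each function. The constant depends only on $\sigma$.

*Optimality (Theorem 3).* For small $\epsilon$ and $\kappa D$ above an absolute constant, every deterministic method needs at least a constant times $\kappa D/\sqrt\epsilon$ queries. This holds for $m=1$, even if values and full gradients are returned.

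For $m=1$, at boundary points with $\cos\theta\le0$, we have $\operatorname{res}=\sin\theta$. In the accuracy measure of [1], the complexity under (A1)–(A5) is therefore $(1-\zeta)^{-1/4}$ up to logarithms. The time bound $(1-\zeta)^{-1}$ of [1] does not assume (A5).

### 1.2 Organization of paper

Section 2 discusses related works, and section 3 gives examples and intuition. Section 4 treats global optimality. We derive the method in section 5 and analyze it in sections 6 and 7. Section 8 proves the lower bound, and section 9 concludes.

## 2 Related works

### 2.1 Normalized gradient methods

Implementations and applications of the method of [1] are developed in [2]. Richtárik and Mahran [3] obtain near-optimal rates for smooth convex minimization from gradient directions and comparisons. Scheinberg and Xiong [4] analyze methods based on level-set normals with a geometric error measure. In the present work the constraints are also accessed through normals, and no sublevel set is assumed convex. Our method uses directions of the form $\mathbf s_\zeta$, but it is not a discretization of the flow in [1].

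### 2.2 Acceleration without convexity

Nesterov's rate $\epsilon^{-1/2}$ [5] extends, up to a logarithm, to quasar-convex functions [6], whose sublevel sets are star-shaped. Acceleration is also known for geodesically convex functions when the metric is available [7], and under geometric conditions relative to a manifold of minimizers [8]. For smooth constrained problems that become convex after an unknown change of variables, [9] obtains the rate $\tilde O(\epsilon^{-1})$. The Polyak–Łojasiewicz inequality alone does not permit acceleration [10].

For general smooth nonconvex constrained problems, $\epsilon^{-2}$ is a lower bound even under higher-order smoothness [11]. Bounds for barrier methods are given in [12]. To our knowledge, the rate $\tilde O(\epsilon^{-1/2})$ was not known under (A5), or under its unconstrained analogue, even with exact gradients.

### 2.3 Proximal methods and variational analysis

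Our inner loop is the accelerated hybrid proximal extragradient scheme of Monteiro and Svaiter [13]. To pass from small distances to small gradients we use recursive regularization, due to Allen-Zhu [14] and refined by Lan, Ouyang and Zhang [15]. Both tools were designed for convex problems. The new step is to nest them, so that large gradients are met only on scales small enough for the accompanying nonconvexity to be harmless.

The inequality in Lemma 2 is of the type that defines $\varphi$-convex [16] and primal lower nice [17] functions. Lemma 1 is a mountain pass argument familiar from Morse theory for nonlinear programs [18]. Our lower bound adapts the chain function of Carmon, Duchi, Hinder and Sidford [19].

## 3 Preliminary studies and intuition

### 3.1 Problems that satisfy the condition

**Proposition 1.** *Assume (A1)–(A4). After increasing $\kappa$, (A5) holds in each of the following cases.*

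*(i) $m=1$, and every KKT point in $\Omega_0$ is relative convex in the sense of [1].*

*(ii) The functions $f,g_i$ are quasiconvex. Here it suffices to double $\kappa$.*

*(iii) $f=\hat f\circ\Psi$ and $g_i=\hat g_i\circ\Psi$, where $\hat f,\hat g_i$ are convex, all maps are $C^2$, and on $U$ we have $|D\Psi^Tv|\ge\mu|v|$ and $\|D^2\Psi\|\le M$ with $\mu>0$. Here $\kappa\ge M/\mu$ suffices, and (2) holds with $D=\operatorname{diam}\Psi(\Omega_0)/\mu$.*

*Proof.* (i) Suppose (A5) fails along a sequence $\kappa\to\infty$. Since $\|\tilde C_\zeta\|=O(1+\zeta)$ and $|\mathbf s_\zeta|\ge|\zeta-1|$, the violating points satisfy $\mathbf s_\zeta\to0$ and $\zeta\to1$. A limit point is a KKT point in $\Omega_0$ with a unit tangent vector $v$ such that $\langle\tilde C_1v,v\rangle\le0$. This contradicts the hypothesis.

(ii) The Hessian of a quasiconvex function is nonnegative on vectors orthogonal to its gradient, so the constraint terms are nonnegative. Write $v=v'+\langle u,v\rangle u$. We have $|\langle u,v\rangle|=|\langle\mathbf s_\zeta,v\rangle|$ and $\langle\nabla^2f\,v',v'\rangle\ge0$. Hence the objective term is at least $-2\kappa|\mathbf s_\zeta||v|^2$.

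(iii) Fix $x$ and $\zeta$. The function $\ell=\hat f/|\nabla f(x)|+\sum\zeta_i\hat g_i/|\nabla g_i(x)|$ is convex, and $|\nabla\ell(\Psi(x))|\le|\mathbf s_\zeta|/\mu$. The chain rule gives $\tilde C_\zeta\succeq-M|\nabla\ell(\Psi(x))|I$. For a minimizer $x^*$ we also have $(f(x)-f^*)/|\nabla f(x)|\le\ell(\Psi(x))-\ell(\Psi(x^*))$, and convexity gives (2). ∎

### 3.2 A nonconvex example

Consider the epigraph problem

$$\text{minimize } t\quad\text{subject to } g(y,t)=F(y)-t\le0. \tag{3}$$

On the boundary, $\tilde C_\zeta=\zeta\operatorname{diag}(\nabla^2F,0)/|\nabla g|$ and $|\mathbf s_\zeta|\ge\zeta|\nabla F|/|\nabla g|$. So (A5) follows from

$$\nabla^2F\succeq-\kappa|\nabla F|\,I. \tag{4}$$

The residual is $|\nabla F|/\sqrt{1+|\nabla F|^2}$ on the boundary and $1$ in the interior.

Now take

$$F(y)=(y_2-y_1^2)_+^3+(-y_2-y_1^2)_+^3+(|y_1|-1)_+^3 .$$

At most one of the first two terms is nonzero. If it equals $r^3$, then $\nabla^2F\succeq-6r^2I$ and $|\partial_2F|=3r^2$. Thus (4) holds with $\kappa=2$.

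The solution set $\{|y_2|\le y_1^2,\ |y_1|\le1\}$ consists of two planar regions joined at one point. It is not homeomorphic to a convex set. Hence no change of coordinates makes this problem convex or quasiconvex.

### 3.3 Why the method is recursive

At residual $\epsilon$, an implicit step of unit length has parameter $\lambda\approx1/\epsilon$. We would like to compute it with about $\sqrt\lambda$ accelerated iterations. The difficulty is that these iterations visit points with residual far above $\epsilon$, where (A5) allows much more negative curvature.

The analysis will show that a step of length $d$ safely supports $1/d$ accelerated iterations. We let each of them be an implicit step itself. Most of these inner steps have length below $d^{3/2}$, so they support longer accelerated runs. After $O(\log\log(1/\epsilon))$ such reductions the steps can be explicit. Each level loses a constant factor, so the total loss is a power of $\log(1/\epsilon)$.

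## 4 Global behavior under the relative convex condition

In sections 4–7 we assume (A1)–(A5). Rescaling $x$ preserves $\operatorname{res}$ and $\kappa D$. We choose the unit of length so that $\kappa$ is a sufficiently small constant depending only on $\sigma$.

Put $a=|\nabla f|$. By (A2), for points with $|x-y|\le1$ within distance $5$ of $\Omega_0$,

$$|u(x)-u(y)|\le|x-y|,\qquad|\log a(x)-\log a(y)|\le|x-y|. \tag{5}$$

Suppose $\{g_i=0\}$ meets a ball of radius $R=O(1/\sigma)$ around such a point $x$. Then (A3) gives, on that ball,

$$\nabla g_i=|\nabla g_i(x)|\,\big(w_i(x)+O(\kappa R)\big). \tag{6}$$

**Lemma 1.** *Let $O\subset U$ be open and $\Theta\in C^1(O)$. Let $Z$ be a compact connected component of $\{x\in\Omega\cap O:\Theta(x)\le t_1\}$. Suppose every KKT point of $\Theta$ in $Z$ is a local minimizer of $\Theta$ on $\Omega$. Then every such point minimizes $\Theta$ over $Z$.*

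*Proof.* Put $Z_t=Z\cap\{\Theta\le t\}$. The KKT points of value $t$ form a closed subset of $Z_t$, because (A4) bounds the multipliers. They also form an open subset, because nearby points of $Z_t$ have value $t$ and are local minimizers too.

Suppose $x\in Z$ is a KKT point and $y\in Z$ satisfies $\Theta(y)<\Theta(x)$. Let $t$ be the least level at which $x$ and $y$ lie in one component $Y$ of $Z_t$. It exists because a decreasing intersection of compact connected sets is connected. Since $\Theta(y)<t$, the first paragraph shows that $Y$ contains no KKT point of value $t$. In particular, $x$ and $y$ both lie in $S=\{z\in\Omega\cap O:\Theta(z)<t\}$.

Let $z\in Y$. By (A4) and Gordan's theorem, some direction $e$ strictly decreases all constraints active at $z$, and also $\Theta$ if $\Theta(z)=t$. For small $r>0$, a ball around $z+re$ lies in $S$. Every point of $S$ close to $z$ is joined to that ball by a segment in $S$ parallel to $e$.

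Thus $z\in\bar S$, and all points of $S$ near $z$ belong to a single path component $S(z)$. The map $z\mapsto S(z)$ is locally constant on $Y$, hence constant. So a path in $S$ joins $x$ to $y$. This path lies in some $Z_{t'}$ with $t'<t$, a contradiction. ∎

A **pair** is an element $(z,p)$ with $z\in\Omega$, $\operatorname{dist}(z,\Omega_0)\le4$, and $p=-\mathbf s_\zeta(z)$ for some weight $\zeta$ at $z$.

**Lemma 2.** *For every pair $(z,p)$ and every $y\in\Omega$ with $|y-z|\le1$,*

$$f(y)-f(z)\ge a(z)\big(\langle p,y-z\rangle-|p|\,|y-z|^2\big). \tag{7}$$

*Proof.* Let $r=1/(8\kappa)$. If $p\ne0$, put $c=z+rp/|p|$ and $\tau=a(z)|p|/(2r)$. If $p=0$, put $c=z$ and take any $\tau>0$.

Choose a convex $C^2$ function $b$ on $[0,9r^2)$ that equals $\tau q$ for $q\le4r^2$ and tends to infinity at $9r^2$. On $O=B(c,3r)\subset U$ define $\Theta(x)=f(x)+b(|x-c|^2)$. Its sublevel sets in $\Omega\cap O$ are compact, and $z$ is a KKT point of $\Theta$.

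At any KKT point $x$ of $\Theta$ there is a weight with $a(x)\mathbf s_\zeta(x)=2b'(x-c)$, where $b'=b'(|x-c|^2)>0$. On the subspace in (A5), the Hessian of the Lagrangian of $\Theta$ is therefore at least $2b'(1-3\kappa r)I\succ0$. This subspace contains the critical cone. By the second-order sufficient condition [20, Theorem 12.6], $x$ is a local minimizer.

Take $e$ from (A4) at $z$. By (6), the polygon with vertices $z$, $z+4e/\sigma$, $y+4e/\sigma$, $y$ is feasible. It lies in $O$, so $z$ and $y$ belong to one component of a sublevel set of $\Theta$. Lemma 1 gives $\Theta(y)\ge\Theta(z)$.

For $p\neq0$, this inequality is (7) with the factor $1/(2r)\le1$ in the last term. For $p=0$, let $\tau\to0$. ∎

*Remark 1.* The error term in (7) involves only the vector $p$ at $z$. Integrating (A5) from $z$ to $y$ would instead involve the residuals along the way, which can be much larger.

**Theorem 1.** *Under (A1)–(A5), every KKT point in $\Omega_0$ is a global minimizer of (1), and (2) holds for some finite $D$.*

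*Proof.* Lemma 2 with $p=0$ shows that KKT points are local minimizers. Lemma 1 with $\Theta=f$ and $Z=\Omega_0$ gives the first claim.

If $x\in\Omega_0$ is at distance less than $1$ from a minimizer, (7) gives $f(x)-f^*\le2a(x)\operatorname{res}(x)$. The rest of $\Omega_0$ is compact and contains no KKT point. By (A4), $\operatorname{res}$ is lower semicontinuous, so it has a positive lower bound there. ∎

## 5 Deriving the method

### 5.1 Implicit steps

Call $(z,p)$ a **resolvent pair** of $(x,\lambda)$ if it is a pair with $z+\lambda p=x$ and $\lambda|p|\le1/40$. Thus $z=x+\lambda\mathbf s_\zeta(z)$ is an implicit step. Its *length* is $\lambda|p|$.

**Lemma 3.** *(i) Let $(z,p)$ and $(z',p')$ be resolvent pairs of $(x,\lambda)$ and $(x',\lambda)$, with $|z-z'|\le1$. Then*

$$|z-z'|^2+\lambda^2|p-p'|^2\le2|x-x'|^2 .$$

*In particular $|z-z'|+\lambda|p-p'|\le2|x-x'|$, and resolvent pairs are unique.*

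*(ii) Suppose a pair $(\bar z,\bar p)$ satisfies $\operatorname{dist}(\bar z,\Omega_0)\le3$, $|\bar z-x|\le10^{-3}$ and $\lambda|\bar p|\le10^{-3}$. Then $(x,\lambda)$ has a resolvent pair.*

*(iii) If $(x,\lambda')$ and $(x,\lambda)$ have resolvent pairs and $\lambda'<\lambda$, then the first step is no longer than the second.*

*Proof.* Add (7) for two pairs in both orders, divide by $a(z)$, and use (5). This gives

$$\langle p-p',z-z'\rangle\ge-5(|p|+|p'|)\,|z-z'|^2. \tag{8}$$

Expanding $|x-x'|^2$ proves (i).

For (iii), let $l'$ and $l$ be the two lengths. The left side of (8) equals

$$\tfrac12\big(\tfrac1\lambda-\tfrac1{\lambda'}\big)(l'^2-l^2)-\tfrac12\big(\tfrac1\lambda+\tfrac1{\lambda'}\big)|z-z'|^2 .$$

Since $l,l'\le1/40$, (8) forces the first term to be nonnegative. Hence $l'\le l$.

For (ii), put $d=10^{-3}$. For $t\in[\lambda/2,2\lambda]$, minimize $tf(y)/a(\bar z)+\frac12|y-x|^2$ over $\Omega\cap\bar B(\bar z,1)$. By (7), at distance $r$ from $\bar z$ this function exceeds its value at $\bar z$ by at least $r^2/2-5dr$. So a minimizer $y$ satisfies $|y-\bar z|\le10d$ and $|y-x|\le11d$.

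The KKT conditions at $y$ give a resolvent pair for the parameter $ta(y)/a(\bar z)$. Applying (7) at $y$ shows that the minimizer is unique, so it depends continuously on $t$. Since $a(y)/a(\bar z)\in[1/2,2]$, the parameter equals $\lambda$ for some $t$. ∎

### 5.2 The basic step

For small $\lambda$ we use the **basic step** at $(x,\lambda)$. Let $z$ be a point of $\Omega$ nearest to $x-\lambda u(x)$, and put

$$p=u(z)+\frac{x-\lambda u(x)-z}{\lambda}. \tag{9}$$

The KKT conditions for the projection show that $(z,p)$ is a pair. We next compute the projection from our queries by a standard prox-linear iteration.

**Lemma 4.** *Let $o\in\Omega$ be given with $\operatorname{dist}(o,\Omega_0)\le1$. Let $|y-o|\le2$ and $0<\xi<1/2$. A feasible point within $\xi$ of the nearest point $z\in\Omega$ to $y$ can be computed with $O(\log^2(1/\xi))$ queries to each constraint. The constant depends only on $\sigma$.*

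*Proof.* Let $I=\{i:g_i(o+20w_i(o))>0\}$. For $i\in I$, the set $\{g_i=0\}$ is within distance $20$ of $o$. By (6), all other constraints hold on $B(o,10)$. From the vectors $w_i(o)$, $i\in I$, compute a direction $e$ as in (A4).

For $x\in B(o,10)$ and $i\in I$, (6) shows that $g_i(x+te)$ is decreasing on an interval $|t|\le O(1/\sigma)$ and has a zero $t=\psi_i(x)$ there. Thus $g_i(x)\le0$ if and only if $\psi_i(x)\le0$. The gradient of $\psi_i$ is $-w_i/\langle w_i,e\rangle$, evaluated at $x+\psi_i(x)e$. It has norm at most $2/\sigma$, and it is $10^{-3}$-Lipschitz because $\kappa$ is small. Bisection gives $\psi_i(x)$ and $\nabla\psi_i(x)$ to accuracy $\xi'$ with $O(\log(1/\xi'))$ queries.

Put $\psi=\max\{0,\psi_i:i\in I\}$ and $P(x)=\frac12|x-y|^2+2\psi(x)$. The point $x+\psi(x)e$ satisfies the constraints in $I$. Hence $|z-y|\le\min\{2,\,|x-y|+\psi(x)\}$ on $\bar B(y,3)$, and $z$ minimizes $P$ on this ball.

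Let $P_x$ be $P$ with each $\psi_i$ replaced by its computed linearization at $x$. Let $x^+$ minimize $P_x$ on the ball. Strong convexity of $P_x$ gives

$$\tfrac12|x^+-z|^2\le P_x(z)-P_x(x^+)\le10^{-3}\big(|z-x|^2+|x^+-x|^2\big)+O(\xi').$$

Therefore $|x^+-z|\le\frac12|x-z|+O(\sqrt{\xi'})$. Take $\xi'$ to be a small multiple of $\xi^2$ and iterate $O(\log(1/\xi))$ times. A final move of length $O(\sqrt{\xi'}/\sigma)$ along $e$ restores feasibility. ∎

### 5.3 The algorithm

Let $0<\epsilon\le1/100$. Fix

$$\omega=\epsilon^2,\qquad\lambda_*=10^{-3},\qquad\vartheta_s=10^{-6}\,2^{-s/4},\qquad\beta_1=1,\qquad\beta_k=\sqrt{\frac5{k(k+1)}}\ \ (k\ge2).$$

Let $d_*>0$ be a sufficiently small absolute constant. In the following procedure, $d$ is a known upper bound on the length of the implicit step.

**Procedure** $\mathrm{Prox}(x,\lambda,d)$.

1. Put $x^0=x$, $\lambda_s=16^{-s}\lambda$ and $d_s=8^{-s}d$.
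2. For $s=0,1,\dots$, as long as $\lambda_s>\lambda_*$, perform the following *stage*. Set
$$K=\Big\lceil\min\Big\{\frac1{d_s},\ \frac{2^s}{d_*}\sqrt{\frac{\lambda_s}{\lambda_*}}\Big\}\Big\rceil,\qquad h=\frac{9\lambda_s}{(\vartheta_sK)^2},\qquad\alpha_k=\frac{hk}2,\qquad A_k=\frac{hk(k+1)}4 .$$
Starting from $q_0=x^s$, compute for $k=1,\dots,K$
$$y_k=\frac{A_{k-1}z_{k-1}+\alpha_kq_{k-1}}{A_k},\qquad(z_k,p_k)=\mathrm{Prox}(y_k,h,\beta_kd_s),$$
$$q_k=q_{k-1}-\alpha_k\Big(p_k+\frac{z_k-x^s}{\lambda_s}\Big).$$
Here $A_0=0$, so $y_1=x^s$. Then put $x^{s+1}=z_K+(x^s-z_K)/16$.
3. At the first $s$ with $\lambda_s\le\lambda_*$, return the basic step at $(x^s,\lambda_s)$.

In every stage $2^s/d_*\le K\le2/d_s$. Consequently

$$\vartheta_s^4K\ge10^{-24}/d_*,\qquad Kd_s^2\le2d_*,\qquad h\le\lambda_s/(10K). \tag{10}$$

The last inequality shows that the recursion terminates.

Projections are computed only approximately. For each exact pair $(z,p)$, the method stores a feasible point $\tilde z$ and a vector $\tilde p$, each with error at most $\xi=c\epsilon^4$, and uses them in the formulas above.

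**Main loop.** Start from $\tilde z_0=z_0=x_0$ and $\gamma_0=1$. While $\gamma_j>\epsilon$, set

$$(z_{j+1},p_{j+1})=\mathrm{Prox}\Big(\tilde z_j,\frac{d_*}{4\gamma_j},d_*\Big),\qquad\gamma_{j+1}=\min\{1,|\tilde p_{j+1}|\}.$$

Return the last $\tilde z_j$. During iteration $j$, Lemma 4 is used with $o=\tilde z_j$.

In the analysis, $y_k$ and $q_k$ denote the values obtained from exact pairs, and $\tilde y_k$ is the argument actually passed. The symbol $x^s$ denotes the point actually used.

All calls have $\lambda/\lambda_*\le1/\epsilon$. So in every stage $K=O(\epsilon^{-1/2})$, and $A_K$, $1/h$, $1/\vartheta_s$ are $O(1/\epsilon)$. Also $|\tilde y_k-y_k|\le\xi+A_K(1+1/\lambda_*)\xi$. A small absolute $c$ therefore ensures

$$\tilde y_1=x^s,\qquad|\tilde y_k-y_k|\le h\omega,\qquad\xi\le\vartheta_s\lambda_s\omega. \tag{11}$$

The parameter of every basic step is at least a constant times $\epsilon$. Projection accuracy of order $\epsilon^5$ thus suffices in (9). Each basic step costs $O(\log^2(1/\epsilon))$ queries to each function.

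## 6 Local convergence analysis

We now analyze one call from the main loop, with $o$ as in Lemma 4. Call $(x,\lambda,d)$ **admissible** if $(x,\lambda)$ has a resolvent pair $(z^*,p^*)$ and

$$\delta:=\lambda\max\{|p^*|,\omega\}\le d\le d_*,\qquad|x-o|+100d\le1.$$

A pair $(z,p)$ is **accurate** for $(x,\lambda)$ if

$$|z-z^*|+\lambda|p-p^*|\le\delta/100 .$$

An accurate pair satisfies $\delta\le2\lambda(|p|+\omega)$. Hence

$$|z+\lambda p-x|\le0.02\,\lambda(|p|+\omega). \tag{12}$$

In this section, $C$ denotes absolute constants that do not depend on $d_*$.

**Lemma 5.** *Consider a stage for which $(x^s,\lambda_s,d_s)$ is admissible, with associated $z^*,p^*,\delta$. Suppose each of its inner calls returns an accurate pair whenever it is admissible. Then all its inner calls are admissible, and $|z_K-z^*|\le\vartheta_s\delta$.*

*Proof.* We drop the index $s$. Put $\eta=h\delta/\lambda$, so that $h\omega\le\eta\le\delta/(10K)$. Define

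$$H(y)=\frac{f(y)-f(z^*)}{a(z^*)}+\frac{|y-x|^2-|z^*-x|^2}{2\lambda},\qquad\mathcal L_k=A_kH(z_k)+\tfrac12|q_k-z^*|^2 .$$

For feasible $y$ within distance $1$ of $z^*$, (7) gives

$$H(y)\ge\frac{|y-z^*|^2}{4\lambda}. \tag{13}$$

We have $\mathcal L_0\le\delta^2/2$. We prove by induction on $k\geq1$ that the $k$-th call is admissible and that

$$\mathcal L_k\le\Big(\frac12+\frac k{100K}\Big)\delta^2,\qquad|z_k-z^*|\le4\delta. \tag{14}$$

*Step 1: a trial pair.* The induction hypothesis gives $|q_{k-1}-z^*|\le2\delta$ and $|\tilde y_k-z^*|\le5\delta$. By Lemma 3(ii), $(\tilde y_k,h)$ has a resolvent pair $(\hat z,\hat p)$. Since $(z^*,p^*)$ is the resolvent pair of $(z^*+hp^*,h)$, Lemma 3(i) gives

$$|\hat z-z^*|+h|\hat p-p^*|\le12\delta .$$

Let $(z,p)$ be any pair that is accurate for $(\tilde y_k,h)$, for example $(\hat z,\hat p)$ itself. Then $|z-z^*|\le13\delta$. Put $t=h|p|$ and $G=p+(z-x)/\lambda$. By (11) and (12),

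$$|z-y_k+hp|\le0.02t+2\eta,\qquad|hG-hp|\le14\eta. \tag{15}$$

*Step 2: the energy inequality.* For feasible $y$ with $|y-z^*|\le4\delta$, (5) and (7) imply

$$H(z)-H(y)\le\langle G,z-y\rangle+C\delta|p|\,|z-y|. \tag{16}$$

The last term accounts both for nonconvexity and for the unknown ratio $a(z)/a(z^*)$.

Let $\mathcal L$ be the value that $\mathcal L_k$ would take if the call returned $(z,p)$. Apply (16) to $y=z_{k-1}$ with weight $A_{k-1}$, and to $y=z^*$ with weight $\alpha_k$. Since $\alpha_k^2\le hA_k$,

$$\mathcal L-\mathcal L_{k-1}\le\frac{A_k}h\Big(\langle hG,z-y_k\rangle+\tfrac12|hG|^2\Big)+C\delta|p|\big(A_{k-1}|z-z_{k-1}|+\alpha_k\delta\big).$$

By (15), the first bracket is at most $-0.48t^2+C\eta(t+\eta)$. For the last term we use the identity

$$A_{k-1}(z-z_{k-1})=A_k(z-y_k)+\alpha_k(q_{k-1}-z).$$

It bounds that term by

$$C\delta\frac{A_k}h\,t(t+\eta)+C\delta^2t\sqrt{A_k/h}.$$

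Young's inequality and $\delta\le d_*$ now give

$$\mathcal L+0.45\frac{A_k}ht^2\le\mathcal L_{k-1}+C(K^2\eta^2+\delta^4)\le\mathcal L_{k-1}+\frac{\delta^2}{100K}. \tag{17}$$

The last inequality holds for small $d_*$ by (10), because $K^3\eta^2=81\delta^2/(\vartheta^4K)$ and $K\delta^4\le2d_*\delta^2$. Since $\mathcal L\ge0$ by (13), we obtain

$$t^2\le\frac{4.6\,\delta^2}{k(k+1)}. \tag{18}$$

*Step 3: admissibility.* For $k=1$ the argument of the call is $x$, and admissibility follows from Lemma 3(iii).

For $k\ge2$, apply (18) to $(\hat z,\hat p)$. This gives $h\max\{|\hat p|,\omega\}\le\beta_kd$. Also $|\tilde y_k-x|\le6d$ and $\beta_k\le0.92$, so $|\tilde y_k-o|+100\beta_kd\le1$.

*Step 4: closing the induction.* The call therefore returns an accurate pair, and (15)–(18) apply to it. Inequality (17) gives the first part of (14). By (15) and (18), $|z_k-y_k|\le4\delta/(k+1)$. Hence

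$$A_k|z_k-z^*|\le4A_{k-1}\delta+2\alpha_k\delta+\frac{4A_k\delta}{k+1}=4A_k\delta,$$

which is the second part.

Finally, (13) and (14) give $|z_K-z^*|^2\le2.04\lambda\delta^2/A_K\le\vartheta^2\delta^2$. ∎

**Lemma 6.** *Every admissible call of $\mathrm{Prox}$ returns an accurate pair.*

*Proof.* First let $\lambda\le\lambda_*$. Comparing the nearest point with $z^*$ shows that the basic step satisfies $|z-x|\le d+2\lambda$. By (9) and (5), it is the resolvent pair of $(x',\lambda)$ for some $x'$ with $|x'-x|\le\lambda|z-x|$. Lemma 3(i) gives

$$|z-z^*|+\lambda|p-p^*|\le2\lambda(|z-z^*|+\delta),$$

and therefore

$$|z-z^*|+\lambda|p-p^*|\le4\lambda\delta. \tag{19}$$

For larger $\lambda$, use induction on the recursion depth. Suppose $(x^s,\lambda_s,d_s)$ is admissible, with resolvent pair $(z_s^*,p_s^*)$. Put $\pi_s=\max\{|p_s^*|,\omega\}$.

The same pair is the resolvent pair of $(\bar x,\lambda_{s+1})$, where $\bar x=z_s^*+(x^s-z_s^*)/16$. Lemma 5 and (11) give $|x^{s+1}-\bar x|\le2\vartheta_s\lambda_s\pi_s$. By Lemma 3, the next resolvent pair exists and

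$$|z^*_{s+1}-z^*_s|+\lambda|p^*_{s+1}-p^*_s|\le64\,\vartheta_s\lambda\pi_s. \tag{20}$$

Since $\sum_s\vartheta_s\le7\cdot10^{-6}$, we get $\pi_{s+1}\le2\pi_0$. Thus $\lambda_{s+1}\pi_{s+1}\le d_{s+1}$. Moreover $|x^{s+1}-x^s|\le2d_s$. So the next triple is admissible.

The changes (20) sum to at most $10^{-3}\delta$. By (19), the final basic step adds at most $8\lambda_*\delta$ in the same norm. The total is less than $\delta/100$. ∎

All basic steps thus have $|x-o|\le1$, so Lemma 4 applies to them.

**Lemma 7.** *There are absolute constants $B,\nu$ such that a call with $d\le d_*$ and $1\le\rho:=\lambda/\lambda_*\le1/\epsilon$ makes at most $B\sqrt\rho\;\Xi(d)$ basic steps, where*

$$\Xi(d)=1+\Big(\frac{2\log(1/\epsilon)}{\log(1/d)}\Big)^{\nu}.$$

*Proof.* Take $B=10/d_*$ and use induction on the recursion depth. A stage with $h\le\lambda_*$ makes $K\le2^{1-s}\sqrt\rho/d_*$ basic steps. These stages and the final step contribute at most $B\sqrt\rho/2$.

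Now consider a stage with $h>\lambda_*$. The second choice in the definition of $K$ would give $h\le\lambda_*$, so $K=\lceil1/d_s\rceil$. By (10), $1/d\le K\le\rho\le1/\epsilon$. Hence $\Xi(d)\ge2^\nu$, and

$$\Xi(d^{3/2})\le2(2/3)^\nu\,\Xi(d).$$

For $k\ge3\sqrt K$ we have $\beta_kd_s\le d^{3/2}$. The other indices form a fraction at most $3\sqrt{d_*}$ and satisfy $\beta_kd_s\le d$. Also $K\sqrt{h/\lambda_*}\le3\cdot10^6\,2^{-s}\sqrt\rho$. Since $\Xi$ is increasing, all these stages together make at most

$$6\cdot10^6\Big(2(2/3)^\nu+3\sqrt{d_*}\Big)B\sqrt\rho\;\Xi(d)$$

basic steps. For large $\nu$ and small $d_*$, this is at most $\frac12B\sqrt\rho\;\Xi(d)$. ∎

## 7 Global complexity

**Theorem 2.** *Assume (A1)–(A5), let $D$ satisfy (2), and put $\Lambda=|\nabla f(x_0)|/\min_{\Omega_0}|\nabla f|$. For $0<\epsilon\le1/100$, the method returns an $\epsilon$-solution $x$ with*

$$f(x)-f^*\le3\epsilon\,(D+1/\kappa)\,|\nabla f(x)|.$$

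*It queries each of $f,g_1,\dots,g_m$ at most*

$$C_\sigma\,\frac{1+\kappa D}{\sqrt\epsilon}\,\log^{\nu+2}\!\Big(\frac1\epsilon\Big)\log\frac{(2+\kappa D)\Lambda}{\epsilon}$$

*times, where $\nu$ is absolute and $C_\sigma$ depends only on $\sigma$.*

*Proof.* Suppose $z_j\in\Omega_0$ and $\gamma_j>\epsilon$. Put $\lambda=d_*/(4\gamma_j)$. There is a pair $(z_j,\bar p)$ with $|\bar p|\le\gamma_j+\xi$, where $\bar p$ is $p_j$ or $u(z_j)$. By Lemma 3(i)–(ii), $(\tilde z_j,\lambda)$ has a resolvent pair of length at most $\frac32\lambda\gamma_j$. So the call is admissible. By Lemma 6 its output is accurate, and in particular $\gamma_{j+1}\le2\gamma_j$.

Write $(z,p)=(z_{j+1},p_{j+1})$. By (12) and the choice of $\xi$,

$$|z_j-z-\lambda p|\le\lambda(0.02|p|+0.03\omega),\qquad|z_j-z|\le2d_* .$$

Inequality (7) at $z$ gives

$$f(z_j)-f(z)\ge a(z)\lambda\big(\tfrac12|p|^2-\omega^2\big). \tag{21}$$

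If this step is not the last, then $\gamma_{j+1}>\epsilon$ and

$$f(z_j)-f(z_{j+1})\ge\frac{d_*}{16}\,a(z_{j+1})\,\frac{\gamma_{j+1}^2}{\gamma_j}. \tag{22}$$

Hence $z_{j+1}\in\Omega_0$, and the argument continues.

Call a step other than the last *long* if $\gamma_{j+1}\ge\gamma_j/2$. For a long step, (22) and (2) give

$$f(z_j)-f(z_{j+1})\ge\frac{d_*}{32}\,a(z_{j+1})\gamma_{j+1}\ge\frac{d_*}{64D}\big(f(z_{j+1})-f^*\big).$$

The initial gap is at most $Da(x_0)$. Before any long step, the gap is at least $d_*\epsilon\min_{\Omega_0}a/32$. So the number of long steps is

$$O\big((1+D)\log((2+D)\Lambda/\epsilon)\big).$$

A long step at most doubles $\gamma_j$, and every other step except the last at least halves it. The total number of steps is therefore of the same order. Lemmas 7 and 4 give the query bound once the original unit of length is restored.

It remains to check that the last point $z$ lies in $\Omega_0$. By (21), the last step increases $f$ by at most $a(z)d_*\epsilon^3/4$. If a step preceded it, this is less than the decrease (22) in that step. Otherwise it is a basic step from the exact point $x_0$. In that case $|x_0-z-\lambda p|\le\lambda|z-x_0|$, and (7) gives $f(z)\le f(x_0)$.

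Thus $z\in\Omega_0$, $\operatorname{res}(z)\le\epsilon+\xi$ and $|x-z|\le\xi$. The remaining claims follow from (2) and (5). ∎

The theorem has a consequence for unconstrained minimization.

**Corollary 1.** *Let $F\in C^2(\mathbb R^n)$ satisfy $\|\nabla^2F\|\le\kappa$ and (4). Suppose the initial sublevel set is compact and connected, and that $F-\min F\le D|\nabla F|$ on it. Then a point with $F-\min F\le\epsilon$ can be found with $\tilde O(\epsilon^{-1/2})$ evaluations of $F$ and $\nabla F$. The constants depend only on $\kappa$ and $D$.*

*Proof.* The initial gap $\Delta$ satisfies $\Delta\le D\sqrt{2\kappa\Delta}$, so $\Delta\le2\kappa D^2$. Problem (3), started on its boundary, satisfies (A1)–(A5) with $\sigma=1$. It satisfies (2) with the constant $\sqrt2\max\{D,\Delta\}$. Apply Theorem 2. ∎

## 8 A matching lower bound

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $0<\epsilon\le c$ and $\kappa D\ge C$. Consider any deterministic method that queries values and gradients of the objective and the constraint. There is a problem with $m=1$, satisfying (A1)–(A5) with $\sigma=1$ and satisfying (2), on which the method needs at least $c\kappa D/\sqrt\epsilon$ queries to return an $\epsilon$-solution. Its dimension is $O(\kappa D/\sqrt\epsilon)$.*

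*Proof.* Fix $\Upsilon\in C^2(\mathbb R)$ with bounded second derivative such that:

- $\Upsilon(r)=\frac12(r-1)^2$ for $r\ge\frac12$;
- $\Upsilon'\le0$ on $(-\infty,1]$, and $\Upsilon'(0)=0$;
- $\Upsilon'\le-\frac14$ on $(-\infty,-1]$.

For integers $T\ge N\ge1$, define on $\mathbb R^T$

$$E(x)=\frac{(x_1-1)^2}{2N}+\frac12\sum_{i=2}^T(x_i-x_{i-1})^2+\frac1{N^2}\sum_{i=1}^T\Upsilon(x_i).$$

*Step 1: a gradient bound.* We claim that, for an absolute $c_1>0$,

$$\min_ix_i<\tfrac12\quad\Longrightarrow\quad|\nabla E(x)|\ge c_1N^{-3/2}. \tag{23}$$

If at least $N$ coordinates are below $-1$, test $\nabla E$ against their indicator vector. The quadratic terms contribute nonpositively, and (23) follows. So assume fewer than $N$ coordinates are below $-1$.

Let $j$ be the first index with $x_j<\frac12$. Put $\chi(r)=\min\{1,(3-4r)_+\}$ and $\chi_i=\chi(x_i)$.

If $j+121N>T$, put $\phi_i=1$ for all $i$. Otherwise choose $l\in[j+120N,\,j+121N]$ with $x_l\ge-1$. Let $\phi_i$ equal $1$ up to $j$, decrease linearly to $0$ at $l$, and vanish afterwards. Define

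$$v_i=\phi_i\chi_i,\qquad Q=\sum_{i<j}\chi_i,\qquad P=\frac{\chi_1^2}N+\sum_{i=2}^j(\chi_i-\chi_{i-1})^2 .$$

We have $(r-r')(\chi(r)-\chi(r'))\le-\frac14(\chi(r)-\chi(r'))^2$. A primitive $X$ of $\chi$ is concave, nondecreasing and $1$-Lipschitz. So the variation of $\phi$ contributes to $\langle\nabla E,v\rangle$ the amount

$$-\frac1{l-j}\sum_{i=j+1}^l\chi_{i-1}(x_i-x_{i-1})\le\frac{X(x_j)-X(x_l)}{l-j}\le\frac1{80N}.$$

Therefore

$$-\langle\nabla E,v\rangle\ge\frac P4+\frac Q{4N^2}-\frac1{80N}.$$

Telescoping $\chi_j^2=1$ gives $1\le NP+2\sqrt{P(Q+1)}$. If $Q\le N$, this implies $NP\ge1/10$. In both cases $Q\le N$ and $Q>N$, we get

$$-\langle\nabla E,v\rangle\ge\frac{Q+N}{80N^2}.$$

Since $|v|^2\le122(Q+N)$, (23) follows.

*Step 2: the assumptions.* For $V\in\mathbb R^{2T\times T}$ with orthonormal columns, let

$$F(y)=\frac1NE(\sqrt N\,V^Ty)+\frac12|y-VV^Ty|^2 .$$

Where all coordinates of $\sqrt NV^Ty$ are at least $\frac12$, $F$ agrees with an $N^{-2}$-strongly convex quadratic whose minimum is $0$. Elsewhere $|\nabla F|\ge c_1N^{-2}$ and $\nabla^2F\succeq-O(N^{-2})I$. Hence $\|\nabla^2F\|\le\kappa$ and (4) hold with an absolute $\kappa$. By rescaling, it suffices to treat this value of $\kappa$.

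The function $F$ is coercive and has exactly one critical point. Its sublevel sets are therefore compact and connected. So problem (3), started at $(0,F(0))$, satisfies (A1)–(A5) with $\sigma=1$.

We have $F(0)=O(T/N^3)$. On $\{F\le F(0)\}$, the two regions give $F\le N\sqrt{F(0)}\,|\nabla F|$ and $F\le F(0)N^2|\nabla F|/c_1$, respectively. Thus (2) holds with the constant $C_1T/N$, for an absolute $C_1$. Choose

$$N=\Big\lfloor\sqrt{c_1/(5\epsilon)}\Big\rfloor,\qquad T=\lfloor DN/C_1\rfloor .$$

*Step 3: the adversary.* If $x_k=\dots=x_T=0$, then $\partial_iE(x)=0$ for all $i>k$. After the $k$-th query, choose the $k$-th column of $V$ orthogonal to the earlier columns and to the $y$-components of all queries so far. The answer then depends only on the columns already chosen.

Suppose the method stops after fewer than $T$ queries. Choose the remaining columns orthogonal to the $y$-components of all its queries and of its output. By (23), $|\nabla F|\ge5\epsilon$ at the output. Within distance $\epsilon/\kappa$ of the output we have $|\nabla F|\ge4\epsilon$, so every feasible point there has residual greater than $2\epsilon$. The output is not an $\epsilon$-solution. ∎

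## 9 Conclusion

Under (A1)–(A4), the quantitative relative convex condition (A5) gives two properties usually obtained from convexity: KKT points in the initial sublevel set are globally optimal, and first-order methods can be accelerated. For $\kappa D$ above an absolute constant, the deterministic query complexity per function is $\kappa D/\sqrt\epsilon$, up to logarithms and a factor depending on $\sigma$. Normalized gradients and feasibility tests suffice to attain it.

These are complexity results. The method requires $\kappa$ and $\sigma$, solves convex subproblems with up to $m$ linearized constraints, and carries large constants and a high power of the logarithm. We do not know whether a single-loop momentum method attains the same rate under (A5).
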